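# Root-n limit theory for aggregated level-set classifiers with matrix-valued predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary regression function of a matrix predictor can be estimated by fitting a low-rank, two-way sparse classifier at each probability level and aggregating the fits. Existing bounds add up the errors of these classifiers. We show that the errors cancel. We study exact minimizers of the weighted 0–1 loss, with fixed and correctly specified rank and sparsity. We assume identifiable level sets that move smoothly with the level, and a smooth, compactly supported design on the active entries. The logarithm of the matrix dimension may be $o(n)$. Each classifier converges at the cube-root rate, yet smooth averages across levels are root-$n$ asymptotically normal. Their variance is the semiparametric efficiency bound plus a gap, which vanishes in exactly one direction at each level. Under a slightly stronger condition on the dimension, bagging removes the gap. Efficient inference is therefore possible from classification alone, without smoothing the loss or estimating nuisance functions.

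**Keywords:** Matrix-valued predictors, level sets, maximum score, cube-root asymptotics, semiparametric efficiency, bagging.

## 1 Introduction

Suppose that a binary outcome $Y$ is to be predicted from a matrix $X\in\mathbb R^{d_1\times d_2}$, such as a disease status from a brain connectivity network. An investigator wants the probability $p(X)=\mathbb P(Y=1\mid X)$, the nodes that affect it, and confidence statements about their effects.

The manuscript *Nonparametric learning with matrix-valued predictors in high dimensions* (henceforth NL) approaches the first two goals through classification. It models each level set $\{p>\pi\}$ as a halfspace with a low-rank, two-way sparse normal matrix. These sets are estimated separately on a grid of $H$ levels and then aggregated. In the regular setting considered here, NL states an $L_1$ rate of $(\log d/n)^{1/6}$ for $d\times d$ matrices, and asks why its statistical error carries a factor $H$. Lee, Li, Zhang and Wang (2021) improve the exponent to $1/3$, up to logarithms. Both analyses bound the error one level at a time, and neither gives a limit law.

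We determine the joint behavior of the classifiers. Our results concern exact 0–1 risk minimization with fixed rank and sparsity, under the smoothness and identifiability assumptions of Section 3.

- Averaging over $H$ levels gives an error of order $n^{-1/3}H^{-1/2}+n^{-1/2}$, with no factor $\log d$.
- Smooth averages over a fine grid are root-$n$ asymptotically normal.
- We characterize exactly the averages that are efficient.
- Bagging makes all of them efficient, for example when $\log(d_1d_2)=o(n/\log n)$.

Estimating probabilities by weighted classification goes back to Langford and Zadrozny (2005) and Wang, Shen and Liu (2008). At one level the classifier is the maximum score estimator of Manski (1985), whose cube-root limit is due to Kim and Pollard (1990). Faster estimators have been obtained by changing the loss, through kernel smoothing (Horowitz, 1992) or surrogate losses (Liu, Liu, Sasaki and Wan, 2026). Kordas (2006) and Volgushev (2019) study smoothed estimators at many levels. Volgushev proves asymptotic independence at distinct fixed levels and notes the resemblance to white noise. For the unsmoothed aggregate, one must also understand the dependence between levels $n^{-1/3}$ apart.

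With a scalar predictor the method reduces to isotonic regression, whose smooth linear functionals are efficient (Huang and Wellner, 1995). We find that root-$n$ normality survives in higher dimensions, but efficiency generally does not.

Several proof ideas have antecedents. Shi, Lu and Song (2018), following Pimentel (2014), control the bias of cube-root estimators through expected suprema. We combine expected suprema with a leave-one-out argument and the symmetries of low-rank matrices to obtain bias $o(n^{-1/2})$. Our limit field extends the stationary argmax process of Groeneboom (1989), and our Poissonization follows Beirlant and Mason (1995). Bühlmann and Yu (2002) study bagging of cube-root estimators, and Wager and Athey (2018) use linear projections of subsampled ensembles.

**Notation.** We identify $\theta=(B,b)$ with the affine function $\theta(X)=\langle X,B\rangle+b$, and set $|\theta|^2=\|B\|_F^2+b^2$. Integrals over hyperplanes use surface measure. A dot denotes differentiation in $\pi$. Constants $c,C>0$ do not depend on $n,d_1,d_2,H$ or the level.

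## 2 Three inference problems

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $Y_i\in\{0,1\}$. Let $\Theta$ consist of all $(B,b)$ such that $\|B\|_F=1$, $\operatorname{rank}B\le r$, and $B$ has at most $s_1$ nonzero rows and $s_2$ nonzero columns. Minimizing the $\pi$-weighted classification error is equivalent to choosing

$$
\hat\theta_\pi\in\arg\max_{\theta\in\Theta}S_{n,\pi}(\theta),\qquad S_{n,\pi}(\theta)=\frac1n\sum_{i=1}^n(Y_i-\pi)\mathbb 1\{\theta(X_i)>0\}. \tag{1}
$$

Any measurable rule for breaking ties is allowed. Write $S_\pi=\mathbb ES_{n,\pi}$. Fix $I=[\pi_-,\pi_+]\subset(0,1)$ with $\pi_-<\pi_+$. Let $\Pi=I\cap H^{-1}\mathbb Z$, and let $\nu$ put mass $1/H$ on each point of $\Pi$. The aggregate

$$
\hat p(X)=\pi_-+\int\mathbb 1\{\hat\theta_\pi(X)>0\}\,d\nu(\pi)
$$

estimates $p_I$, the function $p$ clipped to $I$. Let $\theta_\pi$ denote the true boundary at level $\pi$.

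**2.1 Aggregation.** All classifiers use the same data, so their errors could reinforce one another.

*Question 1. How does the error of an aggregate depend on the number of levels?*

**2.2 Inference.** Average coefficients, contrasts between levels, and averages of $p_I$ can be expressed through

$$
\Gamma=\int_I\varphi(\pi,\theta_\pi)\,d\pi,\qquad \Gamma_H=\int\varphi(\pi,\theta_\pi)\,d\nu,\qquad \hat\Gamma=\int\varphi(\pi,\hat\theta_\pi)\,d\nu .
$$

*Question 2. What is the limit law of $\hat\Gamma$?*

**2.3 Efficiency.** Each fit in (1) ignores what the model says about the other levels.

*Question 3. Does the reduction to classification lose information, and can the loss be recovered?*

## 3 From single classifiers to aggregates

### 3.1 Smooth, sparse and low-rank boundaries

The integers $(r,s_1,s_2)$ are fixed, while $d_1,d_2$ may grow with $n$.

**Assumption 1 (Smooth boundaries).** There is an $s_1\times s_2$ submatrix $Z$ of $X$, in an unknown position, with $p(X)=p(Z)$. The law of $(Z,Y)$ does not change with $n$, and the following hold.

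(a) $Z$ has a compactly supported $C^1$ density $f$, with $\mathbb E\|\nabla\log f(Z)\|_F^q<\infty$ for some $q>4$.

(b) On an open set $\mathcal O\supset\operatorname{supp}f$, the function $p$ is $C^2$ with values in $(0,1)$. On an open interval $J\supset I$ there is a $C^2$ curve $\theta_\pi=(B_\pi,b_\pi)$ such that $p-\pi$ and $\theta_\pi$ have the same sign and the same zeros in $\mathcal O$. Each $B_\pi\in\mathbb R^{s_1\times s_2}$ has unit norm, rank $r$, and no zero row or column.

(c) For $\pi\in J$, the hyperplane $\partial_\pi=\{z:\theta_\pi(z)=0\}$ meets $\{f>0\}$, and $\nabla p\ne0$ on $\partial_\pi\cap\mathcal O$.

We regard $\theta_\pi$ as an element of $\Theta$ by padding with zeros.

**Assumption 2 (Identifiability).** We have $\log(d_1d_2)=o(n)$. For each $\epsilon>0$ there is $\delta>0$, independent of $n$, such that $S_\pi(\theta_\pi)-S_\pi(\theta)\ge\delta$ whenever $\pi\in I$, $\theta\in\Theta$ and $|\theta-\theta_\pi|\ge\epsilon$.

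**Example 1 (Rotating boundaries).** Let $X$ have independent Beta$(5,5)$ entries, and let $p=g(\theta^{(1)}(Z)/\theta^{(2)}(Z))$. Here the denominator is positive on the support, and $g$ is an unknown $C^2$ link with $g'>0$. Then $\theta_\pi$ is proportional to $\theta^{(1)}-g^{-1}(\pi)\theta^{(2)}$. Assumption 1 holds if these boundaries have the stated rank and support and cross the open cube. The separation in Assumption 2 follows by compactness, because exchangeability reduces it to a fixed $2s_1\times2s_2$ block. A constant denominator gives the monotone single index model.

Let $\mathcal M\subset\Theta$ be the manifold of parameters that have rank exactly $r$ and are supported on the active block. Its tangent space $T_\pi$ at $\theta_\pi$ has dimension $r(s_1+s_2-r)$. Integrating $\nabla p$ along the normal to $\partial_\pi$ shows that

$$
p(z)-\pi=\lambda_\pi(z)\theta_\pi(z) \tag{2}
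$$

for a positive function $\lambda$ that is $C^1$ in $(\pi,z)$. On $\partial_\pi\cap\mathcal O$ we have $\lambda_\pi=\|\nabla p\|_F$ and $\dot\theta_\pi(z)=-1/\lambda_\pi(z)$. For affine functions $h,h'$, define

$$
V_\pi(h,h')=\int_{\partial_\pi}\lambda_\pi f\,hh'.
$$

Its null space is spanned by $\theta_\pi\notin T_\pi$, so $V_\pi$ is positive definite on $T_\pi$. Finally, put $\kappa=\frac23(1-1/q)$, and note that $\kappa>1/2$.

### 3.2 Accuracy of aggregation

**Theorem 3.1 (Errors cancel across levels).** *Under Assumptions 1 and 2, for all large $n$ there is an event $\mathcal E$, of probability at least $1-e^{-cn}$, on which every $\hat\theta_\pi$, $\pi\in I$, has the true rank and the true nonzero rows and columns. For every $H$ and all deterministic weights $(w_\pi)_{\pi\in\Pi}$,*

$$
\mathbb E\Big[\Big|\sum_{\pi\in\Pi}w_\pi(\hat\theta_\pi-\theta_\pi)\Big|\mathbb 1_{\mathcal E}\Big]\le C\big(n^{-1/3}+\sqrt{H/n}\big)\|w\|_2+Cn^{-\kappa}\|w\|_1 .
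$$

Equal weights give the order $n^{-1/3}H^{-1/2}+n^{-1/2}$, which answers Question 1. The cancellation also improves prediction.

**Corollary 3.2 (Borrowing across levels).** *Suppose in addition that $\pi\mapsto\theta_\pi$ is $C^\beta$ for an integer $\beta\ge2$, and that $H\ge n^{1/3}$. Let $\tilde\theta_\pi$ be the local least squares polynomial fit of degree $\beta-1$ to the $\hat\theta_{\pi'}$ with $|\pi'-\pi|\le n^{-1/(2\beta+1)}$. Put $\tilde p=\pi_-+\int_I\mathbb 1\{\tilde\theta_\pi>0\}d\pi$. Then, for each $\pi\in I$,*

$$
\mathbb E_X|\tilde p-p_I|=O_P\big(n^{-\beta/(2\beta+1)}\big),\qquad S_\pi(\theta_\pi)-S_\pi(\tilde\theta_\pi)=O_P\big(n^{-2\beta/(2\beta+1)}\big).
$$

The classifier fitted at level $\pi$ alone has excess risk of order $n^{-2/3}$, by Lemma 3 and (4) below. Solving neighboring classification problems therefore improves the rate for the original one. No further smoothness of $f$ is needed as $\beta$ grows.

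## 4 Inference with high dimensional matrices

Call $\varphi$ *regular* if it is uniformly bounded, its restriction to $I\times\mathcal M$ does not change with $n$, the map $\pi\mapsto\varphi(\pi,\theta_\pi)$ is Lipschitz, and

$$
\varphi(\pi,\theta)=\varphi(\pi,\theta_\pi)+\langle c_\pi,\theta-\theta_\pi\rangle+O(|\theta-\theta_\pi|^2)
$$

uniformly for $\theta\in\mathcal M$ near $\theta_\pi$, with $c_\pi\in T_\pi$ continuous in $\pi$. Examples are $w(\pi)B_{ij}$ and $\mathbb E[g(Z)\mathbb 1\{\theta(X)>0\}]$ for Lipschitz $w$ and $g$. The second covers linear functionals of $\hat p$.

### 4.1 The white-noise limit

For each $\pi$, let $W$ be the centered Gaussian field on $T_\pi$ with $W(0)=0$ and

$$
\mathbb E\big(W(h)-W(h')\big)^2=\pi(1-\pi)\int_{\partial_\pi}|h-h'|\,f .
$$

Define

$$
\xi_\pi(u)=\arg\max_{h\in T_\pi}\big\{W(u+h)-\tfrac12V_\pi(h,h)\big\},\qquad
\sigma_\pi^2=\int_{\mathbb R}\mathbb E\big[\langle c_\pi,\xi_\pi(0)\rangle\langle c_\pi,\xi_\pi(t\dot\theta_\pi)\rangle\big]dt .
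$$

**Theorem 4.1 (Root-n normality).** *Suppose Assumptions 1 and 2 hold, $\varphi$ is regular, and $H/n^{1/3}\to\infty$. Then*

$$
\sqrt n(\hat\Gamma-\Gamma_H)\Rightarrow N\Big(0,\int_I\sigma_\pi^2\,d\pi\Big).
$$

*If $H/\sqrt n\to\infty$, then $\Gamma_H$ may be replaced by $\Gamma$.*

The variance is a single integral of a quadratic form in $c_\pi$. In this sense $\sqrt n(\hat\theta_\pi-\theta_\pi)$ converges to Gaussian white noise in the level.

Confidence intervals need no estimate of $f$ or $V_\pi$. Split the sample into a fixed number $K\ge2$ of equal parts and compute $\hat\Gamma$ on each. If the limiting variance is positive, the $t$ statistic of these $K$ values, centered at $\Gamma_H$, converges to Student's law with $K-1$ degrees of freedom.

### 4.2 The efficiency gap

Define $h^*_\pi\in T_\pi$ by $V_\pi(h^*_\pi,h)=\langle c_\pi,h\rangle$ for all $h\in T_\pi$, and put

$$
\psi(z,y)=\mathbb 1\{p(z)\in I\}\,(y-p(z))\,\lambda_{p(z)}(z)\,h^*_{p(z)}(z).
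$$

**Theorem 4.2 (Exact criterion for efficiency).** *Suppose Assumption 1 holds and $\varphi$ is regular.*

*(i) In the model of Assumption 1, with the active block and the law of $X$ known, $\psi$ is the efficient influence function for $\Gamma$. Its variance is $\int_I\pi(1-\pi)V_\pi(h^*_\pi,h^*_\pi)\,d\pi$.*

*(ii) For each $\pi\in I$,*

$$
\sigma_\pi^2=\pi(1-\pi)V_\pi(h^*_\pi,h^*_\pi)+\Delta_\pi,\qquad \Delta_\pi\ge0,
$$

*and $\Delta_\pi=0$ if and only if $h^*_\pi$ is a multiple of $\dot\theta_\pi$.*

Thus aggregation is efficient exactly along the direction in which the boundary moves. For a scalar predictor this is the only direction. For matrix predictors, the second example above is efficient when $g$ is a function of $p$. In contrast, averaging the fitted matrices in a single index model is strictly inefficient for every contrast with $c_\pi\neq0$. Indeed, there $\dot\theta_\pi=(0,\dot b_\pi)$, so $V_\pi(h^*_\pi,\dot\theta_\pi)=\langle c_\pi,\dot\theta_\pi\rangle=0$.

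### 4.3 Efficient estimation by bagging

Draw $M$ subsamples, each retaining every observation independently with probability $\rho$. Compute $\hat\Gamma$ on each subsample, and let $\bar\Gamma$ be the average.

**Theorem 4.3 (Bagging closes the gap).** *Suppose Assumptions 1 and 2 hold, $\varphi$ is regular, and $H/\sqrt n\to\infty$. With $m=\rho n$, assume*

$$
\rho\to0,\qquad M\rho\to\infty,\qquad \sqrt n\,m^{-\kappa}\to0,\qquad\log(d_1d_2)=o(m).
$$

*Then*

$$
\sqrt n(\bar\Gamma-\Gamma)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i,Y_i)+o_P(1).
$$

If $\log(d_1d_2)=o(n/\log n)$, the choice $\rho=1/\log n$ and $M=\lceil\log^2n\rceil$ works for every $q>4$. The bagged estimator then attains the efficiency bound of an oracle that knows the active nodes and the design.

## 5 Discussion

In smooth low-rank models, the cube-root rate of a single classifier does not limit the level-set method. Aggregation gives root-$n$ inference, and bagging recovers the information lost by fitting levels separately.

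These results are not distribution-free. They require the true, fixed rank and sparsity and exact maximization in (1). They do not cover the hinge-loss relaxation or the alternating algorithms of NL, and we make no computational claim. Growing rank remains open, as do misspecified models whose best boundaries cross inside the support.

## Appendix: Proofs

### A.1 Localization

Choose $\epsilon_0$ small and put $\mathcal N_\pi=\{\theta\in\Theta:|\theta-\theta_\pi|\le\epsilon_0\}$. A parameter in $\mathcal N_\pi$ has rank $r$ and uses all active rows and columns, so $\mathcal N_\pi\subset\mathcal M$. Moreover, $\theta-\theta_\pi$ lies within $C|\theta-\theta_\pi|^2$ of $T_\pi$.

Let $\theta$ be supported on the active block. If $\theta$ and $\theta_\pi$ classify $z\in\operatorname{supp}f$ differently, then $|\theta_\pi(z)|$ and $|p(z)-\pi|$ are at most $C_0|\theta-\theta_\pi|$. Such $z$ have probability $O(|\theta-\theta_\pi|)$.

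On $\{\theta=0\}$, equation (2) reads $p-\pi=-\lambda_\pi\cdot(\theta-\theta_\pi)$. Since $\lambda_\pi f$ is Lipschitz with compact support, for $\theta$ near $\theta_\pi$ and affine $h$ we get

$$
\int_{\{\theta=0\}}(p-\pi)fh=-V_\pi(\theta-\theta_\pi,h)+O(|h||\theta-\theta_\pi|^2). \tag{3}
$$

The left side, divided by $\|B\|_F$, is the derivative of $S_\pi$ in direction $h$. Hence

$$
S_\pi(\theta_\pi)-S_\pi(\theta)=\tfrac12V_\pi(\theta-\theta_\pi,\theta-\theta_\pi)+O(|\theta-\theta_\pi|^3), \tag{4}
$$

which is comparable to $|\theta-\theta_\pi|^2$ on $\mathcal N_\pi$.

Let $\mathcal A_\pi$ be the set of maximizers of $S_{n,\pi}$ over $\mathcal N_\pi$, and put $R_\pi=\sup_{\theta\in\mathcal A_\pi}|\theta-\theta_\pi|$. Let $\mathcal E$ be the event that, for every $\pi\in I$, all maximizers over $\Theta$ lie in $\mathcal N_\pi$. On $\mathcal E$, the maximizers over $\Theta$ and over $\mathcal M$ are exactly $\mathcal A_\pi$.

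**Lemma 1.** *For large $n$ and all $L\ge1$,*

$$
\mathbb P(\mathcal E^c)\le e^{-cn},\qquad \mathbb P(R_\pi>Ln^{-1/3})\le Ce^{-cL},\qquad \mathbb E\max_{\mathcal M}S_{n,\pi}-S_\pi(\theta_\pi)\le Cn^{-2/3}.
$$

*Proof.* The classifiers in $\Theta$ form a union of at most $d_1^{s_1}d_2^{s_2}$ classes of bounded VC dimension, and the criterion is affine in $\pi$. The VC inequality and Assumption 2 give the first bound.

Let $\Omega(\delta)$ be the supremum of $|(S_{n,\pi}-S_\pi)(\theta)-(S_{n,\pi}-S_\pi)(\theta_\pi)|$ over $\theta\in\mathcal N_\pi$ within distance $\delta$ of $\theta_\pi$. The corresponding VC class has a bounded envelope with second moment $O(\delta)$. Thus $\mathbb E\Omega(\delta)\le C\sqrt{\delta/n}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). For fixed $a>0$ and $\delta=Ln^{-1/3}$, Talagrand's inequality gives $\mathbb P(\Omega(\delta)\ge a\delta^2)\le Ce^{-cL}$.

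By (4), a maximizer at distance in $(\delta/2,\delta]$ forces such an event. Summing over dyadic shells gives the second bound. On $\mathcal E\cap\{R_\pi\le\delta\}$ we also have $\max_{\mathcal M}S_{n,\pi}-S_{n,\pi}(\theta_\pi)\le\Omega(\delta)$. Integrating the tail bounds gives the third. ∎

### A.2 Bias and ties

**Lemma 2.** *Uniformly over measurable selections $\check\theta\in\mathcal A_\pi$, we have $|\mathbb E\check\theta-\theta_\pi|\le Cn^{-\kappa}$.*

*Proof.* Add an independent observation with index $n+1$. Put $\gamma_i(\theta)=(Y_i-\pi)\mathbb 1\{\theta(Z_i)>0\}$, and

$$
F_j=\max_{\theta\in\mathcal M}\sum_{i\le j}\gamma_i(\theta),\qquad \Lambda=F_{n+1}-F_n-\gamma_{n+1}(\check\theta).
$$

Then $|\Lambda|\le1$, and $\Lambda\ge0$ on $\mathcal E$. Averaging over the $n+1$ leave-one-out samples gives $\mathbb EF_{n+1}\le(1+1/n)\mathbb EF_n$. By Lemma 1 and (4),

$$
\mathbb E|\Lambda|\le \mathbb EF_n/n-\mathbb ES_\pi(\check\theta)+2\mathbb P(\mathcal E^c)\le Cn^{-2/3}. \tag{5}
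$$

Consider a vector field $v(z)=A_1z+zA_2+A_0$ with bounded matrix coefficients. Its flow has the form $z\mapsto e^{tA_1}ze^{tA_2}+\text{const}$, which permutes the halfspaces with rank-$r$ normals. Moving all the $Z_i$ along the flow therefore leaves $F_{n+1}$ unchanged.

Let $f_1=pf$ and $f_0=(1-p)f$. The score of this transformation at $t=0$ is $\varsigma(z,y)=-\operatorname{div}(f_yv)/f_y$. It has mean zero and lies in $L_q$ by Assumption 1. Write $\varsigma_i=\varsigma(Z_i,Y_i)$. The densities are $C^1$ with compact support, so we may differentiate the expectation of $F_{n+1}$ to obtain $\mathbb E[F_{n+1}\sum_i\varsigma_i]=0$. By symmetry $\mathbb E[F_{n+1}\varsigma_{n+1}]=0$, and by independence $\mathbb E[F_n\varsigma_{n+1}]=0$. Hölder's inequality and (5) now give

$$
|\mathbb E[\varsigma_{n+1}\gamma_{n+1}(\check\theta)]|=|\mathbb E[\varsigma_{n+1}\Lambda]|\le Cn^{-\kappa}.
$$

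For fixed $\theta=(B,b)\in\mathcal M$, the divergence theorem gives

$$
\mathbb E[\varsigma_{n+1}\gamma_{n+1}(\theta)]=\int_{\{\theta=0\}}(p-\pi)f\,\langle B,v\rangle .
$$

Condition on the first $n$ observations, and use (3) and $\mathbb ER_\pi^2\le Cn^{-2/3}$. This yields $|V_\pi(\mathbb E\check\theta-\theta_\pi,h)|\le Cn^{-\kappa}$ for

$$
h=\langle B_\pi,v(\cdot)\rangle=(A_1^TB_\pi+B_\pi A_2^T,\ \langle B_\pi,A_0\rangle).
$$

Every unit vector of $T_\pi$ has this form with bounded coefficients, because the $r$th singular value of $B_\pi$ is bounded below. Positive definiteness bounds the tangential part of the bias. The normal part is $O(\mathbb ER_\pi^2)$. ∎

Let $U_\pi$ and $U_\pi^-$ be the supremum and infimum of $\langle c_\pi,\theta-\theta_\pi\rangle$ over $\mathcal A_\pi$. This set depends semialgebraically on the data, so measurable selections approach both extremes. Applying Lemma 2 to them gives

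$$
|\mathbb EU_\pi|+\mathbb E(U_\pi-U_\pi^-)\le Cn^{-\kappa}. \tag{6}
$$

On $\mathcal E$, every tie-breaking rule gives a value in $[U^-_\pi,U_\pi]$. Regularity of $\varphi$ therefore yields

$$
\mathbb E|\hat\Gamma-\Gamma_H-Q|\le Cn^{-\kappa},\qquad Q=\int U_\pi\,d\nu. \tag{7}
$$

### A.3 Local dependence, and proofs for Section 3

Let $P$ be the law of $(Z,Y)$. Choose a compact interval $I^+\subset J$ with $I$ in its interior, and put $\mathcal D=\{(z,y):p(z)\in I^+\}$. Assumption 1(c) gives $\alpha=P(\mathcal D)\in(0,1)$. For small $\epsilon_0$, each $\mathcal A_\pi$ depends only on the observations in $\mathcal D$.

Replace the sample by a Poisson process $\eta$ of intensity $nP$. Let $N=\eta(\mathcal D)$ and $G_n=(N-n\alpha)/\sqrt n$. The fixed-size law of the points in $\mathcal D$ has the following density with respect to their Poisson law:

$$
\frac{\mathbb P(\operatorname{Poi}(n-n\alpha)=n-N\mid N)}{\mathbb P(\operatorname{Poi}(n)=n)}=\frac{e^{-G_n^2/(2(1-\alpha))}}{\sqrt{1-\alpha}}+o(1). \tag{8}
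$$

The remainder is uniform, by the local limit theorem. The density is bounded, so upper bounds on expectations of nonnegative variables transfer to the original sample. The tail bound for $R_\pi$ and (6) hold in the Poisson model, by conditioning on the total count. We now work in that model.

Put $\zeta_\pi=n^{1/3}U_\pi$. Define $\zeta_\pi^L$ in the same way, but maximize only within distance $\min(\epsilon_0,Ln^{-1/3}/C_0)$ of $\theta_\pi$. It depends only on the points with $|p(z)-\pi|\le Ln^{-1/3}$. Lemma 1 gives

$$
\|\zeta_\pi\|_4\le C,\qquad\|\zeta_\pi-\zeta^L_\pi\|_4\le Ce^{-cL}. \tag{9}
$$

Disjoint bands are independent. Taking $L=n^{1/3}|\pi-\pi'|/3$ gives

$$
|\operatorname{Cov}(\zeta_\pi,\zeta_{\pi'})|\le C\exp(-cn^{1/3}|\pi-\pi'|). \tag{10}
$$

**Proof of Theorem 3.1.** Bounds (6) and (10) hold for any bounded vectors $c_\pi$, and we take coordinate vectors on the active block and the intercept. The row sums of (10) over $\Pi$ are at most $C(1+Hn^{-1/3})$. Hence

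$$
\operatorname{Var}\Big(\sum_\pi w_\pi U_\pi\Big)\le C(n^{-2/3}+H/n)\|w\|_2^2.
$$

Combine this with (6), (8) and Lemma 1. ∎

**Proof of Corollary 3.2.** Let $a=n^{-1/(2\beta+1)}$. The local polynomial weights reproduce polynomials of degree $\beta-1$ and satisfy $\|w\|_1\le C$ and $\|w\|_2^2\le C/(Ha)$ (Tsybakov, 2009, Section 1.6). Theorem 3.1 gives, uniformly in $\pi$,

$$
\mathbb E\big[|\tilde\theta_\pi-\theta_\pi|\mathbb 1_{\mathcal E}\big]\le C\big(a^\beta+(na)^{-1/2}+n^{-\kappa}\big).
$$

Integrating the disagreement bound of A.1 over $I$ proves the first claim. Equation (4) proves the second. ∎

### A.4 The local limit

Fix $\pi$ and omit it from subscripts where convenient. Let $\mu$ be the measure with density $\pi(1-\pi)f$ on $\partial_\pi$. Let $\mathbb B$ be Gaussian white noise on $\partial_\pi\times\mathbb R$ with intensity $d\mu\,dx$. We realize $W$ as

$$
W(h)=\mathbb B(e_h),\qquad e_h(z,x)=\mathbb 1\{x+h(z)>0\}-\mathbb 1\{x>0\}.
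$$

The field is continuous, has stationary nondegenerate increments, and is self-similar with index $1/2$. Gaussian concentration on dyadic shells shows that $\xi(u)$ exists and has exponential tails. These tails persist when a function with bounded Lipschitz constant is added to $W$. For each $u$, the maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Also $\mathbb E\xi(u)=0$, by stationarity and because $W(-\cdot)$ has the law of $W$.

Write $\tau_tk(z,x)=k(z,x-t/\lambda(z))$. Since $e_{t\dot\theta+h}-e_{t\dot\theta}=\tau_te_h$, the variable $\zeta(t)=\langle c_\pi,\xi(t\dot\theta)\rangle$ is $\zeta(0)$ computed from the shifted noise $\mathbb B\circ\tau_t$.

For $\pi_n\to\pi$ and continuous, compactly supported $k$, put

$$
\mathbb B_n(k)=n^{-1/3}\int(y-p(z))\,k\big(z,n^{1/3}\theta_{\pi_n}(z)\big)\,d\eta.
$$

**Lemma 3.** *Let $\pi_n$ and $\pi_n'=\pi_n+t_nn^{-1/3}$ lie in $I$, with $t_n\to t$. Then $n^{1/3}(\mathcal A_{\pi_n'}-\theta_{\pi_n'})$ converges in law, in Hausdorff distance, to the point $\xi(t\dot\theta)$. In particular, $\zeta_{\pi_n'}\Rightarrow\zeta(t)$. The convergence is joint over finitely many such sequences and with $\mathbb B_n(k)\Rightarrow\mathbb B(k)$ for finitely many $k$.*

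*Proof.* Take a chart $\Phi$ from $T_\pi$ to $\mathcal M$ with $\Phi(0)=\theta_\pi$ and derivative the identity at zero. Put $\theta_n(h)=\Phi(\Phi^{-1}(\theta_{\pi_n})+n^{-1/3}h)$. By (4), the mean of $n^{2/3}S_{n,\pi_n'}(\theta_n(h))$ converges, up to a constant, to $-\frac12V(h-t\dot\theta,h-t\dot\theta)$, uniformly on compact sets. Its centered increment is

$$
n^{-1/3}\int(y-\pi_n')\big(\mathbb 1\{\theta_n(h)>0\}-\mathbb 1\{\theta_{\pi_n}>0\}\big)\,d(\eta-nP).
$$

On the relevant band $|p-\pi_n'|=O(n^{-1/3})$. Replacing $y-\pi_n'$ by $y-p$ thus changes this process by $o_P(1)$, uniformly on compact sets.

Substituting $x=n^{1/3}\theta_{\pi_n}(z)$ shows that all covariances converge to those of $W$ and $\mathbb B$. The jumps are $O(n^{-1/3})$, so Lindeberg's theorem gives finite-dimensional convergence. The class is VC, its rescaled envelope has bounded second moment, and increments have variance $O(|h-h'|)$. This gives asymptotic equicontinuity (van der Vaart and Wellner, 1996, Theorem 2.11.22, applied given the total count). Lemma 1 makes the rescaled maximizers tight, and uniqueness of the limiting maximizer completes the proof. The same argument applies to a fixed sample size. ∎

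Let $\mathbb B(k^*)$ be the orthogonal projection of $\zeta(0)$ onto the linear functionals of $\mathbb B$. Truncation as in (9) shows that $\|k^*\mathbb 1\{|x|>L\}\|\le Ce^{-cL}$. For any kernel $k$ with such tails, Fubini's theorem gives

$$
\int_{\mathbb R}\langle k,\tau_tk\rangle\,dt=\int\lambda(z)\Big(\int k(z,x)\,dx\Big)^2d\mu(z). \tag{11}
$$

**Lemma 4.** *For $\mu$-almost every $z$, $\int k^*(z,x)\,dx=h^*(z)$.*

*Proof.* Let $g(z)$ be bounded, and define $u\in T_\pi$ by $V(u,h)=\int gh\,d\mu$. Put $g_L=g\mathbb 1\{|x|\le L\}$. Shifting the noise by $\epsilon g_L$ adds a uniformly Lipschitz function to $W$, equal to $\epsilon V(u,h)$ for $|h|\le cL$.

If this linear function were added everywhere, the maximizer would be $\epsilon u+\xi(\epsilon u)$, which has mean $\epsilon u$. The two maximizers agree when both lie in the ball of radius $cL$. The Cameron–Martin formula therefore gives

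$$
\mathbb E\big[\zeta(0)\,e^{\epsilon\mathbb B(g_L)-\epsilon^2\|g_L\|^2/2}\big]=\epsilon\langle c_\pi,u\rangle+O(e^{-cL}).
$$

Take $\epsilon=L^{-2}$. The left side equals $\epsilon\langle k^*,g_L\rangle+O(\epsilon^2L)$. Dividing by $\epsilon$ and letting $L\to\infty$ gives

$$
\iint k^*g\,dx\,d\mu=\langle c_\pi,u\rangle=V(h^*,u)=\int gh^*d\mu .
$$

Since $g$ was arbitrary, the claim follows. ∎

### A.5 Proof of Theorem 4.1

Put $\mathcal T_n=\sqrt n(Q-\mathbb EQ)=n^{1/6}\int(\zeta_\pi-\mathbb E\zeta_\pi)d\nu$. Let $[\pi]$ denote rounding down to the grid, and set $\zeta_\pi=0$ outside $I$. Then

$$
\operatorname{Var}\mathcal T_n=\iint\operatorname{Cov}\big(\zeta_{[\pi]},\zeta_{[\pi+tn^{-1/3}]}\big)\,dt\,d\pi\longrightarrow\int_I\sigma_\pi^2\,d\pi. \tag{12}
$$

Pointwise convergence follows from Lemma 3, (9) and $H/n^{1/3}\to\infty$. Domination follows from (10).

Let $\mathcal P$ be the orthogonal projection onto the linear statistics $\int g\,d(\eta-nP)$, $g\in L_2(P)$.

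**Lemma 5.** *We have $\|\mathcal P\mathcal T_n-n^{-1/2}\int\psi\,d\eta\|_2\to0$.*

*Proof.* Define the centered linear statistics

$$
\omega_\pi=n^{-1/3}\int(y-p)\,\lambda_\pi h_\pi^*\,\mathbb 1\{0<p-\pi\le n^{-1/3}\}\,d\eta .
$$

By bounded convergence, $n^{1/6}\int\omega_\pi d\nu-n^{-1/2}\int\psi\,d\eta\to0$ in $L_2$. Put $\chi_\pi=\zeta_\pi-\omega_\pi$. It remains to show that $n^{1/6}\int\mathcal P\chi_\pi\,d\nu\to0$ in $L_2$.

In the setting of Lemma 3, the same covariance calculation gives $\omega_{\pi_n'}\Rightarrow\mathbb B(\tau_tk^0)$ jointly, where $k^0=\lambda h^*\mathbb 1\{0<\lambda x\le1\}$. Thus $\chi_{\pi_n'}$ converges to a function $\chi$ of $\mathbb B$, whose linear part is $\mathbb B(\tau_tk)$ with $k=k^*-k^0$. We claim that, for continuous, compactly supported $k'$,

$$
\limsup_n\|\mathcal P\chi_{\pi_n'}-\mathbb B_n(k')\|_2\le\|\tau_tk-k'\|. \tag{13}
$$

The norm on the left equals $\mathbb E[(\chi_{\pi_n'}-\mathbb B_n(k'))D_n]$ for some centered linear statistic $D_n$ with variance at most one. Pass to a subsequence along which $D_n\Rightarrow D$, jointly with $\chi_{\pi_n'}$ and with $\mathbb B_n(k_j)$ for a countable dense family of kernels containing $k'$.

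Each vector $(\mathbb B(k_1),\dots,\mathbb B(k_j),D)$ is infinitely divisible, being a limit of shifted compound Poisson vectors. Its first $j$ coordinates are Gaussian, so its Lévy measure is carried by the last axis. Hence $D$ is the sum of a variable jointly Gaussian with those coordinates and an independent variable. By martingale convergence, $\mathbb E[D\mid\mathbb B]$ is a linear functional of $\mathbb B$ with norm at most one.

Bounded fourth moments of $\chi_{\pi_n'}-\mathbb B_n(k')$ make the products uniformly integrable. Their expectations therefore converge to $\mathbb E[\mathbb B(\tau_tk-k')\,\mathbb E[D\mid\mathbb B]]$, which proves (13).

It follows that $\operatorname{Cov}(\mathcal P\chi_{\pi_n},\mathcal P\chi_{\pi_n'})\to\langle k,\tau_tk\rangle$. The projection $\mathcal P$ is a contraction and preserves dependence on a band, so these covariances also obey (10). As in (12), the variance of $n^{1/6}\int\mathcal P\chi_\pi d\nu$ tends to the integral over $I$ of (11). This is zero, because $\int k\,dx=0$ by Lemma 4. ∎

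Lemma 5 gives $\operatorname{Cov}(\mathcal T_n,G_n)\to\int_{\mathcal D}\psi\,dP=0$.

Take $L=\log^2n$. By (9), replacing $\zeta_\pi$ by $\zeta_\pi^L$ changes $\mathcal T_n$ by $o(1)$ in $L_2$. Cut $I^+$ into consecutive intervals of length $Ln^{-1/3}$. Group the terms of $\mathcal T_n$ by their level, and the points counted by $G_n$ by their value of $p$. Any linear combination of $\mathcal T_n$ and $G_n$ becomes a sum of $O(n^{1/3}/L)$ centered, 2-dependent variables, each with $L_3$ norm $O(Ln^{-1/6})$. Their third absolute moments sum to $O(L^2n^{-1/6})\to0$.

For a 2-dependent sum of unit variance, the Kolmogorov distance to normality is at most a constant times this sum of moments (Chen and Shao, 2004). Thus $(\mathcal T_n,G_n)$ converges to a pair of independent normal variables. The density (8) is bounded and asymptotically a continuous function of $G_n$. So $\mathcal T_n$ has the same limit for a fixed sample size. Equations (6), (7) and $|\Gamma_H-\Gamma|\le C/H$ finish the proof. ∎

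### A.6 Proof of Theorem 4.2

**Part (i).** Let $h_\pi\in T_\pi$ be a $C^2$ field supported in the interior of $I$. Let $\theta_\pi^\epsilon$ be the nearest point of $\mathcal M$ to $\theta_\pi+\epsilon h_\pi$. When $p(z)\in I$, define $p^\epsilon(z)$ as the root near $p(z)$ of $\pi\mapsto\theta^\epsilon_\pi(z)$. Otherwise put $p^\epsilon(z)=p(z)$.

Near that root, $\pi\mapsto\theta_\pi(z)$ has derivative bounded away from zero. Away from it, $|\theta_\pi(z)|$ is bounded below by (2). The implicit function theorem shows that $p^\epsilon$ satisfies Assumption 1 for small $\epsilon$, after shrinking $\mathcal O$. It also gives $\partial_\epsilon p^\epsilon=\lambda_ph_p$ at zero. The score of this submodel is

$$
\ell_h=\frac{y-p}{p(1-p)}\,\lambda_p(z)h_p(z).
$$

By the coarea formula,

$$
\mathbb E[\psi\ell_h]=\int_IV_\pi(h^*_\pi,h_\pi)\,d\pi=\int_I\langle c_\pi,h_\pi\rangle\,d\pi,
$$

which is the derivative of $\Gamma$. The same identity holds for any differentiable perturbation of the boundary curve, and scores supported on $\{p\notin I\}$ are orthogonal to $\psi$. Approximating $\pi(1-\pi)h_\pi^*$ by the fields above shows that $\psi$ lies in the closure of the scores. Hence $\psi$ is the efficient influence function (van der Vaart, 1998, Section 25.3). The coarea formula also gives its variance.

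**Part (ii): the decomposition.** Put $\zeta^\perp(t)=\zeta(t)-\mathbb B(\tau_tk^*)$. This stationary process is orthogonal to all linear functionals, and its covariance decays exponentially by truncation. Equation (11) and Lemma 4 give the stated decomposition, with

$$
\Delta_\pi=\lim_{T\to\infty}\frac1T\,\mathbb E\Big(\int_0^T\zeta^\perp(t)\,dt\Big)^2\ge0 .
$$

**Sufficiency.** Suppose $h^*=a\dot\theta$. The function

$$
\Psi(t)=\max_h\big\{W(h)-\tfrac12V(h-t\dot\theta,h-t\dot\theta)\big\}
$$

is locally Lipschitz, with derivative $V(\dot\theta,\xi(t\dot\theta))$ almost everywhere. Also $\Psi(t)-W(t\dot\theta)$ is stationary and square integrable. Therefore $\int_0^T\zeta(t)dt=a(\Psi(T)-\Psi(0))$ differs from the linear functional $aW(T\dot\theta)$ by a variable bounded in $L_2$. Removing linear parts shows that $\Delta_\pi=0$.

**Necessity.** Suppose $\Delta_\pi=0$. We show that the integrated response of the maximizer to a shift of the noise must then be linear in the shift, and compute its quadratic term.

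Let $g(z,x)$ be bounded with bounded support, and put $\phi_g(h)=\langle g,e_h\rangle$. Define $\zeta^g(t)$ using $W+\phi_g$ in place of $W$. With $\mathcal L=\exp(\mathbb B(g)-\|g\|^2/2)$, the Cameron–Martin formula gives

$$
\mathbb E\zeta^g(t)=\langle\tau_tk^*,g\rangle+\mathbb E[\zeta^\perp(t)\mathcal L].
$$

The shifts $\mathcal L_t$ of $\mathcal L$ form a stationary process with finite range of dependence, so $\operatorname{Var}\int_0^T\mathcal L_tdt=O(T)$. Its covariances with $\zeta^\perp$ decay exponentially. By the Cauchy–Schwarz inequality,

$$
\int\mathbb E[\zeta^\perp(t)\mathcal L]\,dt=\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\int_0^T\zeta^\perp(t)\,dt,\int_0^T\mathcal L_t\,dt\Big)=0 .
$$

Lemma 4 now gives

$$
\int\mathbb E\zeta^g(t)\,dt=\iint\lambda h^*g\,dx\,d\mu. \tag{14}
$$

Suppose $\phi_g$ is smooth, with Hessian between $-V/2$ and $V/2$. Apply (14) to $Rg(z,x/R)$, which corresponds to the function $R^2\phi_g(h/R)$. By self-similarity, the right side of (14) equals $\int\mathbb E\langle c_\pi,\xi_R(t)\rangle dt$ for every $R\ge1$, where $\xi_R(t)$ maximizes

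$$
R^{-3/2}W(t\dot\theta+h)+\phi_g(t\dot\theta+h)-\tfrac12V(h,h).
$$

These maximizers have uniformly exponential tails. As $R\to\infty$, they converge to the unique maximizer $\xi_g(t)$ of the deterministic part.

For large $|t|$, the function $\phi_g$ is constant on the ball of radius $c|t|$ about $t\dot\theta$, since $\dot\theta(z)\le-c$ on $\operatorname{supp}\mu$. Comparison with the mean-zero maximizer for $g=0$ gives $|\mathbb E\xi_R(t)|\le Ce^{-c|t|}$. Dominated convergence yields

$$
\int V(h^*,\xi_g(t))\,dt=\iint\lambda h^*g\,dx\,d\mu. \tag{15}
$$

Take gradients with respect to the inner product $V$. For smooth $\phi=\phi_g$ with bounded derivatives and small $\epsilon$, the first-order condition gives

$$
\xi_{\epsilon g}(t)=\epsilon\nabla\phi(t\dot\theta)+\epsilon^2(\nabla^2\phi\,\nabla\phi)(t\dot\theta)+O(\epsilon^3).
$$

This vanishes outside a fixed bounded interval of $t$. The right side of (15) is linear in $g$, so

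$$
\int V\big(h^*,(\nabla^2\phi\,\nabla\phi)(t\dot\theta)\big)\,dt=0. \tag{16}
$$

Choose a nonzero $F_1\in C_c^\infty(\mathbb R)$ and put $F_2=F_1'$. For bounded $g_1,g_2$, take $g(z,x)=\sum_{i=1}^2g_i(z)\lambda(z)F_i'(-\lambda(z)x)$. Then

$$
\phi(h)=\sum_{i=1}^2\int g_i(z)\big[F_i(\lambda(z)h(z))-F_i(0)\big]d\mu(z).
$$

Define $a_z\in T_\pi$ by $V(a_z,h)=\lambda(z)h(z)$, so that $V(a_z,\dot\theta)=-1$. We have $\int F_i''F_i'=0$ and $\int F_1''F_2'=-\int F_2''F_1'>0$. Thus (16) becomes

$$
\iint g_1(z)g_2(z')\,V(a_z,a_{z'})\big[\lambda(z)h^*(z)-\lambda(z')h^*(z')\big]d\mu(z)\,d\mu(z')=0 .
$$

Since $g_1,g_2$ are arbitrary, the continuous kernel vanishes wherever $f(z)f(z')>0$. For $z'$ near $z$ we have $V(a_z,a_{z'})>0$. Hence $\lambda h^*$ equals a constant $a$ on a relatively open part of $\partial_\pi$. The affine function $h^*+a\dot\theta$ vanishes there, so it is a multiple of $\theta_\pi$. It also belongs to $T_\pi$, so it is zero. ∎

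### A.7 Proof of Theorem 4.3

Condition on the subsample sizes and apply (7). This replaces each subsample's $\hat\Gamma-\Gamma_H$ by its statistic $Q$, with an average error of expectation $O(m^{-\kappa})=o(n^{-1/2})$. The remaining quantities depend only on the points in $\mathcal D$ and their independent retention indicators. By (8), it suffices to treat the Poisson model.

Each subsample $\eta_j$ is Poisson with intensity $mP$. By (6), (12) and Lemma 5,

$$
Q(\eta_j)=O(m^{-\kappa})+\frac1m\int\psi\,d\eta_j+m^{-1/2}\big(r_1(\eta_j)+r_2(\eta_j)\big).
$$

Here $r_1$ is a centered linear statistic with $\|r_1\|_2\to0$. The term $r_2$ is orthogonal to constants and linear statistics, and $\|r_2\|_2\le C$.

For $j\ne j'$, the process $\eta_{j'}$ is a $\rho$-thinning of $\eta_j$ plus an independent Poisson process of intensity $(1-\rho)mP$. Mehler's formula states that conditional expectation under this operation multiplies the $l$th Poisson chaos by $\rho^l$ (Last, Peccati and Schulte, 2016). The first chaos consists of the linear statistics. After averaging over subsamples and multiplying by $\sqrt n$, the two remainders therefore have second moments at most

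$$
\rho^{-1}(\rho+M^{-1})\|r_1\|_2^2\qquad\text{and}\qquad\rho^{-1}(\rho^2+M^{-1})\|r_2\|_2^2 .
$$

Both tend to zero. Finally,

$$
n\,\mathbb E\Big(\frac1{Mm}\sum_{j=1}^M\int\psi\,d\eta_j-\frac1n\int\psi\,d\eta\Big)^2=\frac{(1-\rho)\,\mathbb E\psi^2}{M\rho}\to0 .
$$

Since $\sqrt n\,|\Gamma_H-\Gamma|\to0$, the theorem follows. ∎

## References

Beirlant, J. and Mason, D. M. (1995). On the asymptotic normality of $L_p$-norms of empirical functionals. *Math. Methods Statist.* 4.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Huang, J. and Wellner, J. A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. *Statist. Neerlandica* 49.

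Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Kordas, G. (2006). Smoothed binary regression quantiles. *J. Appl. Econometrics* 21.

Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.

Last, G., Peccati, G. and Schulte, M. (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization. *Probab. Theory Related Fields* 165.

Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.

Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

Manski, C. F. (1985). Semiparametric analysis of discrete response. *J. Econometrics* 27.

NL. *Nonparametric learning with matrix-valued predictors in high dimensions.* Manuscript.

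Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.* 51.

Shi, C., Lu, W. and Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *J. Amer. Statist. Assoc.* 113.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Volgushev, S. (2019). Smoothed quantile regression processes for binary response models. arXiv:1302.5644.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika* 95.
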